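# Long-Horizon Time-Consistent Asset Allocation in a Lévy Market: the Aumann–Serrano Turnpike for Power-Like Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-horizon portfolio of an investor who trades at discrete dates and cannot commit. She ranks gains over her current wealth by an expected concave reward, minus a penalty on the positive part of Value at Risk or of a law-invariant coherent risk measure. The penalty is flat at zero, marginal reward vanishes at $+\infty$, and absolute risk aversion is bounded on losses. Returns come from a square-integrable Lévy process with a non-degenerate Brownian part. Positions lie in a cone on which jump losses per unit invested are bounded, as they are when short sales are excluded.

If relative risk aversion is bounded, the composition of every deterministic Nash subgame equilibrium converges to one portfolio, whatever the reward and the risk measure. This portfolio maximizes the ratio of mean to Aumann–Serrano riskiness. We also find the growth rate of the positions. For shortfall rewards, the positions converge to a multiple of the exponential-utility portfolio. For general rewards, the composition approaches an explicit one-parameter family of portfolios along a set of horizons of density one. This family depends only on the market, and each of its members occurs as a limit.

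## 1 Introduction

This paper is about the behaviour, as $n\to\infty$, of the asset allocation problem

$$u_n\in\operatorname*{arg\,max}_{u\in\mathcal V}\Phi(u\cdot R_n+G_{n-1}),\qquad G_n=\sum_{k=1}^n u_k\cdot R_k,\qquad \Phi(X)=\mathbb E\,\mathcal T(X)-F(\rho(X)).\tag{1.1}$$

Here $n$ counts the periods left until maturity, the $R_k$ are i.i.d. excess returns, and $\mathcal V\subset\mathbb R^d$ is a cone of admissible positions. The function $\mathcal T$ is a concave reward, $\rho$ is a risk measure, and $F$ is a penalty such as $\lambda\max\{0,x\}^2$. The investor evaluates her gain over what her *current* wealth would earn without risk. This benchmark moves, so she is time-inconsistent in general, even if $F\equiv0$. In (1.1) she takes the choices of her later selves as given, as proposed by Strotz [19].

Fießinger and Stadje [5] introduced this criterion. They showed that in $\alpha$-stable markets the discrete-time equilibrium is deterministic, and they examined its dependence on maturity numerically. In their markets all deterministic gains belong to one location-scale family, so only the size of the position depends on preferences. Other Lévy markets have no such reduction, and the composition of the portfolio depends on $\mathcal T$, $\rho$ and the maturity. We ask how much of this dependence survives far from maturity.

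The answer involves only the market, through $\Lambda(\pi)=\log\mathbb E e^{-\pi\cdot R}$. Define

$$\pi_0=\operatorname*{arg\,max}_{\pi\in\mathcal V,\ \Lambda(\pi)\le0}\mathbb E[\pi\cdot R],\qquad \pi_r=\operatorname*{arg\,min}_{\pi\in\mathcal V}\max\{\Lambda(\pi),\Lambda(r\pi)\}\quad(0<r\le1).\tag{1.2}$$

We work with square-integrable Lévy returns that have a non-degenerate Brownian part and bounded jump losses. We assume that $\mathcal T'(\infty)=0$, that absolute risk aversion is bounded on losses, that $\rho$ is Value at Risk (VaR) or law-invariant and coherent, and that $F$ vanishes on the negative half-line and is flat at zero (Assumptions 1–3). For every solution of (1.1) we prove the following.

1. **Power-like rewards** (Theorem 5.1). If relative risk aversion is bounded, the direction of $u_n$ converges to that of $\pi_0$. If $\mathcal T'(-x)/\mathcal T'(x)=x^{\gamma+o(1)}$ with $\gamma>0$, then $\log|u_n|\sim\sqrt{2\kappa n/\gamma}$ for an explicit market constant $\kappa$.
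2. **Shortfall rewards** (Theorem 6.1). If $\mathcal T$ is constant above a target and power-like on losses, then $u_n$ converges to a positive multiple of $\pi_1$.
3. **General rewards** (Theorem 4.1). The direction of $u_n$ approaches the directions of the family $(\pi_r)_{0\le r\le1}$ along a set of horizons of density one.

The family in the third statement cannot be reduced, and convergence to a single portfolio can fail (Propositions 6.2 and 6.3). For power-like rewards we also show that lack of commitment is very costly. The equilibrium certainty equivalent grows subexponentially in $n$, whereas commitment to a constant position achieves exponential growth (Corollary 5.3).

Classical turnpike theorems concern expected utility of terminal wealth; see Huberman and Ross [11] and Guasoni et al. [9]. Their limiting portfolio depends on the relative risk aversion at large wealth. In Theorem 5.1 this parameter affects the size of the position but disappears from its composition. Geng and Zariphopoulou [8] relate turnpikes for forward criteria to the support of a measure that mixes exponentials. Such a measure also appears in our proof, where it is generated by the equilibrium.

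Time-consistent portfolios on a fixed horizon are studied by Basak and Chabakauri [3] and Björk and Murgoci [4]. Liang, Xia and Yuan [14] and Liang, Wang and Xia [13] treat law-dependent preferences in Brownian markets. The question of how a long sequence of favourable gambles changes risk taking goes back to Samuelson [18]; see also Ross [16]. We know of no earlier turnpike theorem for (1.1).

Both ends of the family (1.2) are known from performance measurement. The portfolio $\pi_1$ maximizes the index of Stutzer [20]. The portfolio $\pi_0$ maximizes the ratio of mean to the riskiness of Aumann and Serrano [2], a ratio proposed by Homm and Pigorsch [10]. Mu et al. [15] connect this riskiness to the logarithmic slope of the density of a given background risk. That slope is central here as well, the background risk being the gain produced by later selves.

The reason for the first result is as follows. Expected marginal reward has two parts, one from typical gains and one from the rare event that the gain is near zero. In one period the first part hardly changes, while the second is multiplied by $e^{\Lambda(\theta_nu_n)}$ for an endogenous number $\theta_n>0$. Optimization keeps the two parts comparable. This forces $\Lambda(\theta_nu_n)\to0$, which is the equation defining Aumann–Serrano riskiness.

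Section 2 collects facts about gains, and Section 3 completes the model. Section 4 treats general rewards, Section 5 power-like rewards, and Section 6 further special cases. Technical proofs are in the appendix.

## 2 Basics about gains in a Lévy market

Let $R,R_1,R_2,\dots$ be independent unit-time increments of a $d$-dimensional Lévy process of excess returns, with mean $\mu$, Gaussian covariance $\Sigma$ and Lévy measure $\nu$. Positions are measured in money at maturity and are constant within each period. Thus $G_n$ is the gain over the last $n$ periods, and $G_0=0$.

**Assumption 1.** $\Sigma$ is positive definite and $\int|y|^2\nu(dy)<\infty$. The set $\mathcal V$ is a closed convex cone containing a unit vector $w$ with $\mu\cdot w>0$. There is $B\ge1$ such that $u\cdot y\ge-B|u|$ for all $u\in\mathcal V$ and $y\in\operatorname{supp}\nu$.

The last condition holds for $\mathcal V=\mathbb R^d_{\ge0}$ whenever prices stay non-negative, and for $\mathcal V=\mathbb R^d$ whenever jumps are bounded. We enlarge $B$ so that $\int_{|y|>B}|y|\,\nu(dy)\le\mu\cdot w/2$.

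The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. We write $a\asymp b$ if $cb\le a\le Cb$.

On $\mathcal V$, the function

$$\Lambda(\pi)=-\mu\cdot\pi+\tfrac12\pi^\top\Sigma\pi+\int(e^{-\pi\cdot y}-1+\pi\cdot y)\,\nu(dy)$$

is finite and strongly convex, with a locally Lipschitz gradient.

For deterministic $u_1,\dots,u_n\in\mathcal V$, not all zero, put

$$m_n=\mathbb EG_n,\qquad \sigma_n^2=\sum_{k\le n}u_k^\top\Sigma u_k,\qquad z_n=\frac{m_n}{\sigma_n},\qquad K_n(\theta)=\log\mathbb Ee^{-\theta G_n}=\sum_{k\le n}\Lambda(\theta u_k).$$

Then $|u_k|\le C\sigma_n$ for $k\le n$, and $|z_n|\le C\sqrt n$. We have $G_n=m_n+Z_n+H_n$, where $Z_n\sim\mathcal N(0,\sigma_n^2)$ and $H_n$ is an independent compensated sum of jumps. The Lévy measure $\nu_n$ of $H_n$ is carried by $[-C\sigma_n,\infty)$ and has second moment at most $C\sigma_n^2$. Hence, for $\theta,t\ge0$,

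$$\sigma_n^2\le K_n''(\theta)=\sigma_n^2+\int x^2e^{-\theta x}\nu_n(dx)\le C\sigma_n^2e^{C\theta\sigma_n},\tag{2.1}$$

$$\operatorname{Var}G_n\le C\sigma_n^2,\qquad ce^{-Ct^2}\le\mathbb P(G_n\le m_n-t\sigma_n)\le Ce^{-t}.\tag{2.2}$$

The lower tail bound combines Chebyshev's inequality for $H_n$ with the Gaussian tail of $Z_n$. The upper one is Chernoff's bound with $\theta=1/\sigma_n$.

Let $p_n$ be the smooth positive density of $G_n$. For $y<m_n$, let $\theta_n(y)>0$ be the solution of $K_n'(\theta)=-y$. The next lemma is a saddle-point estimate that is uniform over all positions.

**Lemma 2.1.** *If $\theta_n(y)\ge1/\sigma_n$, then $|(\log p_n)'(y)-\theta_n(y)|\le C/\sigma_n$, where $C$ depends only on the market.*

## 3 Model setup and basic definitions

### 3.1 Rewards and risk measures

**Assumption 2.** $\mathcal T\in C^1(\mathbb R)$ is concave and non-decreasing. Its derivative $f=\mathcal T'$ satisfies $f(0)>0$, $f(\infty)=0$, and $f(x-1)\le Cf(x)$ for $x\le0$.

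**Assumption 3.** $F$ is continuous and non-decreasing, vanishes on $(-\infty,0]$, and satisfies $F(x)=o(x)$ as $x\downarrow0$. The risk measure $\rho$ is either VaR at a level in $(0,1)$, or a real-valued law-invariant coherent risk measure on $L^2$ of an atomless space.

Average Value at Risk and the choice $F\equiv0$ are included. Assumptions 1–3 are in force from now on. Since $f$ grows at most exponentially at $-\infty$, both $f(G_n)$ and $\mathcal T(G_n)$ are square integrable. We use only the following properties of $\rho$.

**Lemma 3.1.** *We have $\rho(X)\le-\mathbb EX+C\sqrt{\operatorname{Var}X}$ on $L^2$. If $X$ has an independent non-degenerate Gaussian summand, then $\rho$ is $L^2$-continuous at $X$, and*

$$\rho(X+\varepsilon Y)=\rho(X)-\varepsilon\,\mathbb EY+o(\varepsilon)\qquad(\varepsilon\downarrow0)$$

*for every $Y\in L^2$ independent of $X$.*

### 3.2 Nash equilibrium

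Suppose all later selves hold deterministic positions. By independence, the problem of the present self is then (1.1), whatever the history. This observation from [5] shows that the following are exactly the deterministic Nash subgame equilibria.

**Definition 3.2.** An *equilibrium* is a sequence $(u_n)_{n\ge1}$ in $\mathcal V$ that satisfies (1.1).

**Proposition 3.3.** *An equilibrium exists. For every equilibrium, $u_1\ne0$, the values $\Phi(G_n)$ are non-decreasing, $\mathbb E\mathcal T(G_n)\ge\mathcal T(0)$, and $m_n\ge0$. If $\sigma_n\to\infty$, then $z_n\to\infty$. If $F\circ\rho$ is convex, the equilibrium is unique, even among history-dependent strategies.*

For VaR there may be ties in (1.1). Our results hold for every equilibrium in the sense of Definition 3.2.

### 3.3 The turnpike portfolios

Since $\Lambda$ is strongly convex and $\Lambda(\varepsilon w)<0$ for small $\varepsilon>0$, the portfolios (1.2) exist and are unique and non-zero. For uniqueness of $\pi_0$, note that the midpoint of two maximizers would have $\Lambda<0$ and could be scaled up. We set

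$$\Gamma=\{\pi_r/|\pi_r|:0\le r\le1\}.$$

The Aumann–Serrano riskiness $\mathcal R(X)>0$ is defined by $\mathbb Ee^{-X/\mathcal R(X)}=1$. If $u\in\mathcal V$ and $\mu\cdot u>0$, then $\Lambda(u/\mathcal R(u\cdot R))=0$. So the positive multiples of $\pi_0$ are exactly the maximizers of $\mathbb E[u\cdot R]/\mathcal R(u\cdot R)$. The portfolio $\pi_1$ is optimal for exponential utility.

Changing the length of a period multiplies $\Lambda$ by a constant. Hence the $\pi_r$ do not depend on the trading frequency.

## 4 Analysis of (1.1) for general rewards

### 4.1 The turnpike theorem

**Theorem 4.1.** *Every equilibrium satisfies $u_n\ne0$ from some $n_0$ on, $\log|u_n|=o(n)$, and*

$$\frac1n\sum_{k=n_0}^n\operatorname{dist}\Big(\frac{u_k}{|u_k|},\Gamma\Big)\longrightarrow0.$$

We fix an equilibrium and prepare the proof with three results.

### 4.2 Properties of the equilibrium control

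The marginal reward induced by later trading is $M_n(x)=\mathbb Ef(x+G_n)$. It is smooth, positive and non-increasing, and $M_{n+1}(x)=\mathbb EM_n(x+u_{n+1}\cdot R)$. A shift of the Gaussian variable $Z_n$ gives

$$M_n(x)=e^{-x^2/2\sigma_n^2}\,\mathbb E\big[f(G_n)e^{xZ_n/\sigma_n^2}\big].\tag{4.1}$$

Put $\ell_n(x)=\log(M_n(x)/M_n(0))$. By (4.1), $\ell_n(x)+x^2/2\sigma_n^2$ is convex.

For $u\in\mathcal V$ and a non-negative, non-increasing $M\in C^1$, define

$$D(M,u)=M(0)\mu+M'(0)\Sigma u+\int y\,\big(M(u\cdot y)-M(0)\big)\,\nu(dy).$$

The integrand is $O(|y|^2)$ by Assumption 1. By dominated convergence, $D$ is continuous when $u$ converges in $\mathcal V$ and $M$ converges in $C^1_{\rm loc}$. Moreover, $D(M(a\,\cdot),u/a)=D(M,u)$ for $a>0$, and $D(e^{-\theta\,\cdot},u)=-\nabla\Lambda(\theta u)$ for $\theta\ge0$.

**Lemma 4.2.** *We have $\mathbb E[R_nf(G_n)]=D(M_n,u_n)$. There is $\bar z$ such that $z_n\ge\bar z$ implies*

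$$D(M_n,u_n)\cdot(u-u_n)\le0\qquad\text{for all }u\in\mathcal V.\tag{4.2}$$

Since $\mathcal V$ is a cone, (4.2) gives $D(M_n,u_n)\cdot u_n=0$ and $D(M_n,u_n)\cdot w\le0$.

**Lemma 4.3.** *If (4.2) holds at $n$, then $|u_n|\ge c/\sqrt n$ and*

$$|u_n|\sup_{|x|\le B|u_n|}|M_n'(x)|\ge cM_n(0),\tag{4.3}$$

$$|u_n|\ge\frac{cX}{1+\ell_n(-2X)+X^2/\sigma_n^2}\qquad\text{for all }X>0.\tag{4.4}$$

*If (4.2) holds at $n+1$, then $M_{n+1}(0)\asymp M_n(0)$ and, for $t\ge1$,*

$$\mathbb E\big[M_n(u_{n+1}\cdot R);\,|u_{n+1}\cdot R|\ge t|u_{n+1}|\big]\le\frac{CM_n(0)}t,\qquad \ell_n(-t|u_{n+1}|)\le Ct^2.\tag{4.5}$$

**Proposition 4.4.** *We have $\sigma_n\to\infty$, $z_n\to\infty$ and $\log\sigma_n=o(n)$. In particular, (4.2) holds for all large $n$.*

*Proof.* Suppose $\sigma_n$ is bounded. If $m_n\to\infty$, then (4.2) holds eventually. Lemma 4.3 then gives $\sum|u_n|^2=\infty$, a contradiction.

Otherwise $m_n$ converges along a subsequence. Along it, $G_n$ converges in $L^2$ to some $G$ with a non-degenerate Gaussian summand. By (2.1), the variables $\mathcal T(G_n+\varepsilon w\cdot R)$ are bounded in $L^2$ along this subsequence. Lemma 3.1 therefore gives $\Phi(G_n+\varepsilon w\cdot R)\to\Phi(G+\varepsilon w\cdot R)$ for $\varepsilon\ge0$. Since $\Phi(G_n+\varepsilon w\cdot R)\le\Phi(G_{n+1})\uparrow\Phi(G)$, we obtain

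$$\Phi(G+\varepsilon w\cdot R)\le\Phi(G).$$

But Lemma 3.1 gives $\rho(G+\varepsilon w\cdot R)\le\rho(G)$ for small $\varepsilon$. The expected reward has derivative $(\mu\cdot w)\,\mathbb Ef(G)>0$ at $\varepsilon=0$. This is again a contradiction. So $\sigma_n\to\infty$, and $z_n\to\infty$ by Proposition 3.3.

Finally, suppose $\sigma_ne^{-an}$ is unbounded for some $a>0$. At each of its infinitely many record times $n$, we have $\sigma_k\le\sigma_ne^{-a(n-k)}$ for all $k\le n$. At those times $m_n\le C\sum_{k\le n}\sigma_k\le C\sigma_n$, which contradicts $z_n\to\infty$. ∎

### 4.3 Proof of Theorem 4.1

The first two claims follow from $c/\sqrt n\le|u_n|\le C\sigma_n$. For the third, we rescale the recursion, average its time shifts, and classify the stationary limits.

*Step 1: a stationary limit.* For large $n$, put

$$e_n=\frac{u_n}{|u_n|},\qquad\Delta_n=\log\frac{|u_{n+1}|}{|u_n|},\qquad\varepsilon_n=\frac{|u_n|^2}{\sigma_{n-1}^2}.$$

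By (4.1), there is a probability measure $\lambda_n$ on $\mathbb R$ with

$$\frac{M_{n-1}(|u_n|x)}{M_{n-1}(0)}=e^{-\varepsilon_nx^2/2}\int e^{-\theta x}\lambda_n(d\theta).\tag{4.6}$$

Since $\varepsilon_n\le C(\sigma_n^2/\sigma_{n-1}^2-1)$ and $\log\sigma_n=o(n)$, we have $\varepsilon_n\to0$ along a set of density one. If $\varepsilon_n\le1$, then (4.5) and the monotonicity of $M_{n-1}$ give

$$\int e^{t|\theta|}\lambda_n(d\theta)\le2e^{Ct^2},\qquad t\ge1.\tag{4.7}$$

Apply (4.4) with $X=\min\{|u_{n+1}|,\sigma_n\}$. By (4.5), this yields $X\le C|u_n|$. As $|u_{n+1}|\le C\sigma_{n+1}$, it follows that

$$\Delta_n\le C_0+\log(\sigma_{n+1}/\sigma_n)$$

for a constant $C_0$. So the Cesàro means of $\Delta_n$ and of $(\Delta_n-C_0)^+$ tend to zero, and those of $|\Delta_n|$ are bounded.

Let $S_n=(e_n,\Delta_n,\varepsilon_n,\lambda_n)$, with the weak topology in the last coordinate. By these bounds, the Cesàro averages over $n$ of the point masses at $(S_{n+j})_{j\ge1}$ are tight. Let $\mathbf P$ be any limit point. Under $\mathbf P$ the coordinate sequence, again written $(S_j)_{j\ge1}$, is stationary, with $\varepsilon_j=0$ and $\Delta_j\le C_0$. The portmanteau theorem, applied to $\min\{\Delta_1,C_0\}$, gives $\mathbf E\Delta_1\ge0$.

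Since $\operatorname{dist}(\cdot,\Gamma)$ is bounded and continuous on the sphere, it suffices to prove that $\mathbf P(e_1\in\Gamma)=1$.

*Step 2: the limiting recursion.* Every point in the support of $\mathbf P$ is the limit of $(S_{n_i+j})_{j\ge1}$ along some $n_i\to\infty$. Fix such a point and put $a_i=|u_{n_i+1}|$. Then $u_{n_i+j}/a_i\to\hat u_j\in\mathcal V\setminus\{0\}$ for $j\ge1$.

By (4.6), (4.7) and $M_{n+1}(0)\asymp M_n(0)$, we may pass to a subsequence along which, for all $j\ge0$,

$$\frac{M_{n_i+j}(a_ix)}{M_{n_i}(0)}\longrightarrow\int e^{-\theta x}\eta_j(d\theta)\qquad\text{in }C^1_{\rm loc}.$$

The measure $\eta_j$ has all exponential moments and total mass $0<\|\eta_j\|\le C^j$. Its normalized image under $\theta\mapsto|\hat u_{j+1}|\theta$ is $\lambda_{j+1}$. It is carried by $[0,\infty)$, because the limit function is non-increasing.

For $x\ge0$, the first bound in (4.5) lets us pass to the limit in $M_{n+1}(x)=\mathbb EM_n(x+u_{n+1}\cdot R)$. Continuity of $D$ lets us pass to the limit in (4.2). By uniqueness of Laplace transforms,

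$$\eta_j=e^{\Lambda(\theta\hat u_j)}\eta_{j-1},\qquad\int\nabla\Lambda(\theta\hat u_j)\cdot(u-\hat u_j)\,\eta_j(d\theta)\ge0\quad(u\in\mathcal V).\tag{4.8}$$

This is a multiplicative-weights update played against a best response, as in Freund and Schapire [7]. All $\eta_j$ have the same support. They charge $(0,\infty)$, since otherwise (4.8) would give $\mu\cdot w\le0$.

*Step 3: two monotone quantities.* Put $b(\theta,u)=(1-e^{\Lambda(\theta u)})/\theta$, with $b(0,u)=\mu\cdot u$. Then $b(\theta,u)\le\mu\cdot u$, and $b$ is concave in $u$, strictly so for $\theta>0$. Integrating the supergradient inequality at $\hat u_j$ and using (4.8), we get

$$g_j:=\int b(\theta,\hat u_j)\,d\eta_{j-1}=\max_{u\in\mathcal V}\int b(\theta,u)\,d\eta_{j-1}>0.$$

Let $\bar u=(\hat u_j+\hat u_{j+1})/2$. Convexity gives

$$2\Lambda(\theta\bar u)\le\Lambda(\theta\hat u_j)+\Lambda(\theta\hat u_{j+1}),\tag{4.9}$$

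with strict inequality for $\theta>0$ unless $\hat u_j=\hat u_{j+1}$. Therefore

$$g_j+g_{j+1}=\int\frac{1-e^{\Lambda(\theta\hat u_j)+\Lambda(\theta\hat u_{j+1})}}\theta\,d\eta_{j-1}\le\int\big(2b(\theta,\bar u)-\theta\, b(\theta,\bar u)^2\big)\,d\eta_{j-1}\le2g_j.\tag{4.10}$$

If $0\notin\operatorname{supp}\eta_0$, then $d_j=\int\theta^{-1}d\eta_j$ is finite and equals $\min_{u\in\mathcal V}\int e^{\Lambda(\theta u)}\theta^{-1}d\eta_{j-1}$. By (4.9) and the Cauchy–Schwarz inequality,

$$d_{j-1}d_{j+1}\ge d_{j-1}\int e^{2\Lambda(\theta\bar u)}\theta^{-1}d\eta_{j-1}\ge\Big(\int e^{\Lambda(\theta\bar u)}\theta^{-1}d\eta_{j-1}\Big)^2\ge d_j^2.\tag{4.11}$$

Equality throughout (4.10), or throughout (4.11), for $j=1$ forces $\hat u_2=\hat u_1$ and

$$\theta\mapsto\Lambda(\theta\hat u_1)\ \text{ is constant on }\operatorname{supp}\eta_0.\tag{4.12}$$

*Step 4: (4.12) holds $\mathbf P$-almost surely.* The event $\{0\in\operatorname{supp}\eta_0\}$ is shift invariant. The ratios $d_j/d_{j-1}$ and $g_{j+1}/g_j$ do not depend on the normalization of scale and mass. So they are fixed measurable functions of $(S_j,S_{j+1})$.

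If $0\notin\operatorname{supp}\eta_0$, the sequence $d_j/d_{j-1}$ is stationary and non-decreasing, hence constant. This gives equality in (4.11).

For the other case, note that $\Lambda(\pi)\ge c|\pi|^2-C$. As $\|\eta_j\|\le C^j$ and $\eta_0$ charges $(0,\infty)$, (4.8) implies $\sum_{i\le j}|\hat u_i|^2=O(j)$ on every path. By Birkhoff's theorem, $j^{-1}\log|\hat u_j|$ converges almost surely. Its limit is non-positive and has mean $\mathbf E\Delta_1\ge0$, so it is zero.

Now let $0\in\operatorname{supp}\eta_0$. Since $\Lambda(\pi)\ge-\mu\cdot\pi$, for every $\delta>0$ we have

$$\|\eta_j\|\ge\eta_0([0,\delta])\exp\Big(-\delta|\mu|\sum_{i\le j}|\hat u_i|\Big).$$

Hence $\liminf j^{-1}\log\|\eta_j\|\ge0$. The sequence

$$\frac{g_j}{|\hat u_j|\,\|\eta_{j-1}\|}=\int b(\theta,e_j)\,\lambda_j(d\theta)$$

is positive and stationary, so its logarithm divided by $j$ tends to zero in probability.

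The sequence $\log(g_{j+1}/g_j)$ is stationary, and non-positive by (4.10). The preceding facts show that its ergodic average is non-negative on $\{0\in\operatorname{supp}\eta_0\}$. So it vanishes almost surely there, which gives equality in (4.10).

*Step 5: identification.* By (4.12) and strict convexity, $\operatorname{supp}\eta_0$ has at most two points. Let $\bar\theta>0$ be the largest, and put $\pi=\bar\theta\hat u_1$. If the support is one point, (4.8) says that $\pi=\pi_1$.

Otherwise the support is $\{r\bar\theta,\bar\theta\}$ with $0\le r<1$, and $\Lambda(r\pi)=\Lambda(\pi)$. If $r>0$, (4.8) says that $\pi$ minimizes a convex combination of $\Lambda(\cdot)$ and $\Lambda(r\,\cdot)$. These functions agree at $\pi$, so $\pi$ also minimizes their maximum, and $\pi=\pi_r$. If $r=0$, then $\Lambda(\pi)=0$ and $\pi$ minimizes $\Lambda(u)-t\mu\cdot u$ for some $t>0$, so $\pi=\pi_0$. In all cases $e_1\in\Gamma$. ∎

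## 5 Analysis for power-like rewards

### 5.1 The Aumann–Serrano turnpike

Consider the condition that, for some $\beta>0$,

$$|\log f(x)-\log f(x')|\le\beta\,|\log(x/x')|.\tag{5.1}$$

We call $\mathcal T$ *power-like on losses* if (5.1) holds for $x,x'\le-1$. We call it *power-like* if, in addition, $f>0$ and (5.1) holds for $x,x'\ge1$. For $\mathcal T\in C^2$ this means that $|x\mathcal T''(x)/\mathcal T'(x)|$ is bounded. The two conditions imply, respectively,

$$f(-tx)\le Ct^\beta f(-x),\qquad f(x/t)\le Ct^\beta f(x)\qquad(t\ge1,\ x>0).\tag{5.2}$$

**Theorem 5.1.** *Let $\mathcal T$ be power-like. Then every equilibrium satisfies*

$$\frac{u_n}{|u_n|}\longrightarrow\frac{\pi_0}{|\pi_0|},\qquad\int_1^{|u_n|}\log\frac{f(-x)}{f(x)}\,\frac{dx}x\sim\kappa n,\qquad\text{where }\ \kappa=-\int_0^1\Lambda(t\pi_0)\frac{dt}t>0.$$

*In particular, if $f(-x)/f(x)=x^{\gamma+o(1)}$ with $\gamma>0$, then $\log|u_n|\sim\sqrt{2\kappa n/\gamma}$.*

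For example, the reward equal to $\log(1+x)$ on gains and to $x$ on losses has $\gamma=1$. In the unconstrained Black–Scholes model, $\kappa=\mu^\top\Sigma^{-1}\mu$.

### 5.2 A decomposition of the marginal reward

For large $n$, write

$$\theta_n=\theta_n(0),\qquad\omega_n=\theta_n\sigma_n,\qquad\tilde u_n=\theta_nu_n.$$

By (2.1), $z_n\le C\omega_ne^{C\omega_n}$, so $\omega_n\to\infty$. The function $\theta_n(\cdot)$ is decreasing and $\sigma_n^{-2}$-Lipschitz. For every $L$ and all large $n$, Lemma 2.1 therefore gives

$$(\log p_n)'(y)=\theta_n+O\Big(\frac{\sigma_n+|y|}{\sigma_n^2}\Big)\quad\text{and}\quad(\log p_n)'(y)\ge\frac1{\sigma_n}\qquad(y\le L\sigma_n).\tag{5.3}$$

Also, $K_n'(\theta_n)=K_{n+1}'(\theta_{n+1})=0$ and $K_n''\ge\sigma_n^2$. By the mean value theorem,

$$\theta_n-\theta_{n+1}=\frac{u_{n+1}\cdot\nabla\Lambda(\tilde u_{n+1})}{v_n}\qquad\text{for some }v_n\ge\sigma_n^2.\tag{5.4}$$

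We split $M_n=A_n+N_n$ into the contribution of large gains and the rest:

$$A_n(x)=\int_{y>\sigma_n}f(y)p_n(y-x)\,dy,\qquad N_n(x)=\int_{y\le\sigma_n}f(y)p_n(y-x)\,dy.$$

**Lemma 5.2.** *For every $L$, the following hold uniformly on $|x|\le L\sigma_n$ as $n\to\infty$.*

*(a) If $\mathcal T$ is power-like on losses, then $(\log N_n)'(x)=-\theta_n+O(1/\sigma_n)$.*

*(b) If $\mathcal T$ is power-like, then $A_n(x)\sim f(m_n)$ and $A_n'(x)=o(f(m_n)/\sigma_n)$.*

### 5.3 Proof of Theorem 5.1

Throughout, $n$ is large. Put

$$q_n=\log\frac{f(m_n)}{N_n(0)},\qquad x_n=\theta_n|u_n|,\qquad\xi_n=\theta_n|u_{n+1}|.$$

*Step 1: a priori bounds.* Insert Lemma 5.2 into (4.3). Since $|u_n|\le C\sigma_n$, the contribution of $A_n'$ is negligible, and we obtain

$$1+e^{q_n}\le Cx_ne^{2Bx_n}.$$

Thus $x_n\ge c$ and $q_n^+\le C_1x_n$. Also $x_n\le C_2\omega_n$. We may take $C_1,C_2\ge1$.

Let $t=4C_1C_2$ and $y=t\min\{|u_{n+1}|,\sigma_n\}$. Lemma 5.2 gives $M_n(-y)\ge N_n(0)e^{\theta_ny/2}$ and $M_n(0)\le2(1+e^{q_n})N_n(0)$. On the other hand, $\ell_n(-y)\le Ct^2$ by (4.5). Hence

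$$\min\{\xi_n,\omega_n\}\le\frac{x_n}{2C_2}+C\le\frac{\omega_n}2+C.$$

As $\omega_n\to\infty$, the minimum equals $\xi_n$, and $\xi_n\le x_n/2+C$.

If $\theta_{n+1}\le\theta_n$, then $x_{n+1}\le\xi_n$. Otherwise $\tilde u_{n+1}\cdot\nabla\Lambda(\tilde u_{n+1})<0$ by (5.4), and strong convexity gives $x_{n+1}\le C$. In both cases $x_{n+1}\le x_n/2+C$. So $x_n$ and $\xi_n$ are bounded, and $q_n$ is bounded above. By (5.4),

$$|\theta_{n+1}/\theta_n-1|\le C\xi_n/\omega_n^2\longrightarrow0.$$

*Step 2: a scalar recursion.* In $M_{n+1}(0)=\mathbb EM_n(u_{n+1}\cdot R)$, use Lemma 5.2 on the event $\{|u_{n+1}\cdot R|<t|u_{n+1}|\}$ and (4.5) on its complement. Let $n\to\infty$ and then $t\to\infty$. Since $M_n(0)\le CN_n(0)$, this gives

$$M_{n+1}(0)=f(m_n)+N_n(0)\big(e^{\Lambda(\tilde u_{n+1})}+o(1)\big).$$

Moreover, $m_{n+1}\sim m_n$, so $f(m_{n+1})\sim f(m_n)$ by (5.1). Subtracting $A_{n+1}(0)$ yields $N_{n+1}(0)/N_n(0)=e^{\Lambda(\tilde u_{n+1})}+o(1)$. Thus

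$$q_{n+1}+\Lambda(\tilde u_{n+1})=q_n+o(1).\tag{5.5}$$

By Lemma 5.2, $M_n(x/\theta_n)/N_n(0)-e^{q_n}-e^{-x}\to0$ in $C^1_{\rm loc}$. Therefore

$$D(M_n,u_n)/N_n(0)=e^{q_n}\mu-\nabla\Lambda(\tilde u_n)+o(1).$$

By (4.2) and strong convexity, $\tilde u_n=U(q_n)+o(1)$, where

$$U(q)=\operatorname*{arg\,min}_{u\in\mathcal V}\{\Lambda(u)-e^q\mu\cdot u\}.$$

*Step 3: convergence.* The continuous function $h(q)=\Lambda(U(q))$ tends to $\Lambda(\pi_1)<0$ as $q\to-\infty$, and to $+\infty$ as $q\to\infty$.

It is strictly increasing. Indeed, $U(q)\cdot\nabla\Lambda(U(q))=e^q\mu\cdot U(q)>0$, so $U$ is injective. For $q<q'$, optimality then gives

$$e^q\mu\cdot(U(q')-U(q))<h(q')-h(q)<e^{q'}\mu\cdot(U(q')-U(q)),$$

so all three terms are positive.

Let $q^*$ be the zero of $h$. Then $U(q^*)=\pi_0$, and (5.5) reads

$$q_{n+1}+h(q_{n+1})=q_n+o(1).$$

Fix $\varepsilon>0$. For large $n$, the inequality $q_{n+1}>q^*+\varepsilon$ implies $q_{n+1}\le q_n-c_\varepsilon$ with $c_\varepsilon>0$. So the sequence eventually enters $(-\infty,q^*+\varepsilon]$ and stays there. The same argument applies from below. Hence $q_n\to q^*$ and $\tilde u_n\to\pi_0$, which proves the first claim.

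*Step 4: the size of the position.* Since $\pi_0\cdot\nabla\Lambda(\pi_0)>0$, (5.4) shows that $\tau_n=-\log\theta_n$ is eventually increasing. Its increments tend to zero. Sums over $k$ below start at a fixed large index.

The vectors $\theta_nu_k$, $k\le n$, are uniformly bounded, so $K_n''\asymp\sigma_n^2$ on $[0,\theta_n]$. Consequently,

$$I_n:=-K_n(\theta_n)\asymp\omega_n^2\asymp\theta_nm_n\asymp Q_n:=\sum_{k\le n}e^{\tau_k-\tau_n}.$$

Let $\mathbb E^*$ denote expectation under the measure with density $e^{-\theta_nG_n+I_n}$. Then

$$N_n(0)=e^{-I_n}\,\mathbb E^*\big[f(G_n)e^{\theta_nG_n};\,G_n\le\sigma_n\big].$$

Under this measure $G_n$ is centred, with Gaussian variance $\sigma_n^2$ and total variance at most $C\sigma_n^2$. So it lies in $[-\sigma_n,-\sigma_n/2]$ with probability at least $c$. With (5.2), this gives

$$cf(-\sigma_n)e^{-\omega_n}\le e^{I_n}N_n(0)\le Cf(-\sigma_n)e^{\omega_n}.$$

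Put $\Xi(\tau)=\log\big(f(-e^\tau)/f(e^\tau)\big)$. This function is non-decreasing, unbounded, and Lipschitz on $[0,\infty)$. The sequence $q_n$ is bounded, $\sigma_n=\omega_ne^{\tau_n}$, and $m_n\asymp\omega_n^2e^{\tau_n}$. Using (5.2) again, we obtain $I_n=\Xi(\tau_n)+O(\omega_n)$. Hence $I_n\sim\Xi(\tau_n)$ and $\tau_n\to\infty$.

Let $\psi(s)=-\Lambda(e^{-s}\pi_0)$ for $s\ge0$. Then $0\le\psi(s)\le Ce^{-s}$ and $\int_0^\infty\psi=\kappa$. For $\tau\in[\tau_n,\tau_{n+1})$,

$$|\Lambda(\theta_nu_k)+\psi(\tau-\tau_k)|\le Ce^{\tau_k-\tau_n}\big(|\tilde u_k-\pi_0|+\tau-\tau_n\big).$$

Since $Q_n\to\infty$, these errors sum to $o(Q_n)$. Therefore

$$\sum_{k:\,\tau_k\le\tau}\psi(\tau-\tau_k)\sim\Xi(\tau).$$

Integrating up to $\tau_n$ gives $\kappa n+O(Q_n)\sim\int_0^{\tau_n}\Xi$. The properties of $\Xi$ imply $Q_n\asymp\Xi(\tau_n)=o\big(\int_0^{\tau_n}\Xi\big)$. As $\log|u_n|=\tau_n+O(1)$, the second claim follows. If $\Xi(\tau)\sim\gamma\tau$, it reads $\gamma(\log|u_n|)^2/2\sim\kappa n$. ∎

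### 5.4 Comparison with pre-commitment

For a power-like reward, the certainty equivalent of a gain $X$ is $\mathcal T^{-1}(\Phi(X))$.

**Corollary 5.3.** *Let $\mathcal T$ be power-like. The certainty equivalent of the equilibrium gain $G_n$ is at most $e^{o(n)}$. There is $a>0$ such that, for large $n$, holding $e^{an}\pi_1$ in all $n$ periods gives a certainty equivalent of at least $e^{an}/2$.*

*Proof.* By Jensen's inequality and Proposition 4.4, the first certainty equivalent is at most $m_n\le C\sqrt n\,\sigma_n=e^{o(n)}$.

Put $s=e^{an}$ and $X=\pi_1\cdot(R_1+\dots+R_n)$. By Lemma 3.1, $F(\rho(sX))=0$ for large $n$. Concavity and (5.2) give $\mathcal T(s)-\mathcal T(sX)\le Cs^{1+\beta}e^{-X}$. Hence

$$\mathbb E\mathcal T(sX)\ge\mathcal T(s)-Cs^{1+\beta}e^{n\Lambda(\pi_1)},\qquad\mathcal T(s)-\mathcal T(s/2)\ge\tfrac s2f(s)\ge cs^{1-\beta}.$$

Any $a>0$ with $2\beta a<-\Lambda(\pi_1)$ works. ∎

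## 6 The turnpike in further special cases

### 6.1 Shortfall below a target

The next result covers the lower partial moments $\mathcal T(x)=-\max\{0,\bar x-x\}^\gamma$ with $\bar x>0$ and $\gamma>1$. Far from maturity, such an investor acts as if she had exponential utility.

**Theorem 6.1.** *Let $\mathcal T$ be power-like on losses and constant on some half-line $[\bar x,\infty)$. For every equilibrium there is $a\in(0,\infty)$ such that $u_n=a\pi_1+O(n^{-1/2})$.*

*Proof.* For large $n$ we have $M_n=N_n$. The identity $D(M_n,u_n)\cdot u_n=0$ and the monotonicity of $M_n$ give

$$-M_n'(0)\,u_n^\top\Sigma u_n\le M_n(0)\,\mu\cdot u_n.$$

By Lemma 5.2(a), $\tilde u_n$ is therefore bounded. So $|u_n|/\sigma_n=O(1/\omega_n)$ and $\sigma_{n-1}\sim\sigma_n$. Moreover,

$$|M_n(x)/M_n(0)-e^{-\theta_nx}|\le C|x|/\sigma_n\qquad(x\ge-B|u_n|).$$

For $x\le\sigma_n$ this follows from Lemma 5.2(a). For $x>\sigma_n$ both terms lie in $[0,1]$. It follows that

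$$D(M_n,u_n)/M_n(0)=-\nabla\Lambda(\tilde u_n)+O(1/\omega_n).$$

By (4.2), $\tilde u_n=\pi_1+O(1/\omega_n)$ and $u_n\cdot\nabla\Lambda(\tilde u_n)=O(|u_n|/\omega_n)$. Now (5.4) yields $\theta_n/\theta_{n-1}=1+O(\omega_n^{-3})$, so

$$\omega_n^2=(\theta_n/\theta_{n-1})^2\omega_{n-1}^2+\tilde u_n^\top\Sigma\tilde u_n=\omega_{n-1}^2+\pi_1^\top\Sigma\pi_1+o(1).$$

Hence $\omega_n^2\asymp n$, and $\log\theta_n$ converges with error $O(n^{-1/2})$. ∎

### 6.2 Sums of two exponentials

Together with Theorem 5.1, the next proposition shows that no point can be removed from $\Gamma$.

**Proposition 6.2.** *Let $0<r\le1$, $F\equiv0$ and $\mathcal T(x)=-e^{-x}-e^{-rx}$. Then $u_n\to\pi_r$.*

*Proof.* The case $r=1$ is immediate, so let $r<1$. In this proof, let $U(q)$ minimize $e^q\Lambda(u)+\Lambda(ru)$ over $\mathcal V$. Put $h(q)=\Lambda(rU(q))-\Lambda(U(q))$ and $q_n=K_n(1)-K_n(r)$. The first-order condition gives

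$$u_n=U(q_n),\qquad q_n+h(q_n)=q_{n-1}.$$

As $q$ increases, $\Lambda(U(q))$ does not increase and $\Lambda(rU(q))$ does not decrease. So the continuous function $h$ is non-decreasing. Its limits are $\Lambda(\pi_1)-\Lambda(\pi_1/r)<0$ and $\Lambda(r\pi_1)-\Lambda(\pi_1)>0$. Hence $q_n$ converges monotonically to a zero $q^*$ of $h$. As in Step 5 of Section 4.3, $U(q^*)=\pi_r$. ∎

### 6.3 Rewards without a turnpike

In general, $\pi_0$, $\pi_1$ and the mean-variance portfolio have three different directions. For an example, take $\mathcal V=\mathbb R^2$ and two independent assets with positive means. Let the first have no jumps and the second have bounded downward jumps. Then

$$\nabla\Lambda(u)+\mu=(\chi_1(u^1),\chi_2(u^2)),$$

where $\chi_1$ is linear, $\chi_2$ is strictly convex, and both are increasing and vanish at zero. Along the solutions of $\nabla\Lambda(u)+\mu=t\mu$, the ratio $u^2/u^1$ is thus strictly decreasing in $t>0$. The mean-variance direction corresponds to $t\downarrow0$, the portfolio $\pi_1$ to $t=1$, and $\pi_0$ to some $t>1$.

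**Proposition 6.3.** *Let $F\equiv0$. Let $\mathcal C$ be the space of continuous non-increasing $f$ with $f=1$ on $(-\infty,0]$ and $f(\infty)=0$, under the uniform metric. For a residual set of $f\in\mathcal C$, the directions of both $\pi_0$ and $\pi_1$ are limit points of $u_n/|u_n|$.*

*Proof.* The space $\mathcal C$ is complete. By induction on $n$, the position $u_n$ depends continuously on $f$. Indeed, with $\mathcal T(0)=0$ the concave objectives in (1.1) converge locally uniformly, and their limit has a unique maximizer.

For $i\in\{0,1\}$ and $k\in\mathbb N$, consider the set of $f$ for which some $n\ge k$ has $u_n\ne0$ and $\big|u_n/|u_n|-\pi_i/|\pi_i|\big|<1/k$. This set is open. It is dense by Theorems 5.1 and 6.1, because the marginal rewards covered by either theorem are dense in $\mathcal C$. Baire's theorem completes the proof. ∎

## 7 Conclusion

Under Assumptions 1–3, the market determines a one-parameter family of portfolios near which the time-consistent investor stays at most long horizons. For all power-like rewards she selects the same member, the maximizer of mean over Aumann–Serrano riskiness. A VaR or coherent penalty changes neither this limit nor the leading growth rate of her positions. The proofs use discrete trading dates, a Brownian part and bounded jump losses. They do not cover continuous trading, shift-invariant penalties such as variance, or $\alpha$-stable returns with $\alpha<2$.

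## Appendix: Lemmas and Proofs

**Proof of Lemma 2.1.** Rescale so that $\sigma_n=1$, and put $\theta=\theta_n(y)\ge1$. Under the density $e^{-\theta x-K_n(\theta)}p_n(x)$, the variable $G_n-y$ is the sum of a standard normal variable and an independent centred infinitely divisible variable $H$. The Lévy measure of $H$ is $e^{-\theta x}\nu_n(dx)$. With $\phi$ the standard normal density,

$$(\log p_n)'(y)-\theta=\frac{\mathbb E[H\phi(H)]}{\mathbb E\phi(H)}.\tag{A.1}$$

Let $s^2=\operatorname{Var}H$. The jumps of $H$ are at least $-C$, and $x^2e^{-\theta x}\le C$ for $x>0$. So its fourth cumulant satisfies $\kappa_4\le C(1+s^2)$.

As in Asmussen and Rosiński [1], write $H$ as a sum of $k$ i.i.d. terms. By the Cauchy–Schwarz inequality, their third absolute moments sum to at most $s(\kappa_4+3s^4/k)^{1/2}$. Let $k\to\infty$ in the Berry–Esseen theorem. For $s\ge1$, the distribution functions of $H$ and $\mathcal N(0,s^2)$ then differ by at most $C/s$.

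So every unit interval has probability at most $C/s$ under the law of $H$. For a sufficiently large constant $L$ and $s\ge L$, we also have $\mathbb P(|H|\le L)\ge1/s$. In this case the numerator in (A.1) is $O(1/s)$ and the denominator is at least $c/s$. If $s<L$, the numerator is bounded, and the denominator is at least $c$ by Chebyshev's inequality. ∎

**Proof of Lemma 3.1.** For VaR, the bound is Chebyshev's inequality. If $X$ has a Gaussian summand, it has a positive density with bounded derivative, so its quantiles are stable under weak convergence. For centred $Y$, Taylor's formula shows that the distribution functions of $X+\varepsilon Y$ and $X$ differ uniformly by $O(\varepsilon^2)$. The same then holds for a fixed quantile. Cash-invariance handles general $Y$.

A real-valued coherent risk measure on $L^2$ is continuous and subdifferentiable [17, Proposition 3.1]. Together with positive homogeneity and cash-invariance, this gives the first two claims. The directional derivative at $X$ is the maximum of $\mathbb E[\zeta Y]$ over the subgradients $\zeta$, and each subgradient has $\mathbb E\zeta=-1$.

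Law-invariance gives $\mathbb E[\zeta X']\le\mathbb E[\zeta X]$ whenever $X'$ has the law of $X$. By the equality case of the Hardy–Littlewood inequality (see [6]), $\zeta$ and $X$ are comonotone. Since the law of $X$ is continuous, $\zeta$ is a function of $X$. Thus $\mathbb E[\zeta Y]=-\mathbb EY$. ∎

**Proof of Proposition 3.3.** For every $\varepsilon>0$ we have $\mathcal T(x)\le C_\varepsilon+\varepsilon x^+-f(0)x^-$. By (2.2), for every $L>0$ there are therefore $c,C$ such that all deterministic positions satisfy

$$\mathbb E\mathcal T(G_n)\le C-c\sigma_n\qquad\text{whenever }m_n\le L\sigma_n.\tag{A.2}$$

So the objective in (1.1) tends to $-\infty$ as $|u|\to\infty$. It is continuous by Lemma 3.1, where for $n=1$ and $u=0$ we use $0\le F(\rho(u\cdot R))\le F(C|u|)$. Hence a maximizer exists.

Since $0\in\mathcal V$, the values $\Phi(G_n)$ are non-decreasing. Thus $\mathcal T(m_n)\ge\mathbb E\mathcal T(G_n)\ge\mathcal T(0)$, and $m_n\ge0$. By (A.2), $\sigma_n\to\infty$ then forces $z_n\to\infty$. The expansion

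$$\Phi(\varepsilon w\cdot R)=\mathcal T(0)+\varepsilon f(0)\,\mu\cdot w+o(\varepsilon)$$

shows that $u_1\ne0$.

Finally, $R$ has full support and $\mathcal T$ is not affine on $(0,\infty)$. So the expected reward in (1.1) is strictly concave in $u$. If $F\circ\rho$ is convex, each maximizer is unique. Backward induction then shows that every self chooses it after every history. ∎

**Proof of Lemma 4.2.** The conditional mean of the Gaussian part of $R_n$, given $Z_n$, is $\Sigma u_nZ_n/\sigma_n^2$. By (4.1), this part contributes $M_n'(0)\Sigma u_n$ to $\mathbb E[R_nf(G_n)]$.

Mecke's formula [12, Theorem 4.1] states that $\mathbb E\sum_{y\in\Pi}\varphi(y,\Pi)=\int\mathbb E\varphi(y,\Pi+\delta_y)\,\nu(dy)$ for a Poisson process $\Pi$ with intensity $\nu$. So the compensated jumps of size greater than $\varepsilon$ contribute

$$\int_{|y|>\varepsilon}y\,\big(M_n(u_n\cdot y)-M_n(0)\big)\,\nu(dy).$$

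Letting $\varepsilon\to0$ in $L^2$ proves the identity.

By Lemma 3.1 and (2.2), $\rho(G_n)\le-m_n+C\sigma_n$ for all deterministic positions. If $z_n\ge C+1$, the penalty in (1.1) therefore vanishes for all $u$ near $u_n$. So $u_n$ is a local, and hence global, maximizer of the concave expected reward. This gives (4.2). ∎

**Proof of Lemma 4.3.** If $y\in\operatorname{supp}\nu$ and $|u_n\cdot y|>B|u_n|$, then $|y|>B$ and $u_n\cdot y>0$. For such $y$ we have $|M_n(u_n\cdot y)-M_n(0)|\le M_n(0)$. By the choice of $B$,

$$0\ge D(M_n,u_n)\cdot w\ge\tfrac12M_n(0)\,\mu\cdot w-C|u_n|\sup_{|x|\le B|u_n|}|M_n'(x)|.$$

This is (4.3).

The function $\Psi(x)=\ell_n(x)+x^2/2\sigma_n^2$ is convex, and $\Psi(-X)\ge0$. For $|x|\le X$ it follows that

$$0\le-\ell_n'(x)\le\frac{\Psi(-2X)}X+\frac X{\sigma_n^2}\le L:=\frac3X\Big(1+\ell_n(-2X)+\frac{X^2}{\sigma_n^2}\Big).$$

Thus $|M_n'|\le eLM_n(0)$ on $[-1/L,1/L]$. Now (4.3) implies $|u_n|\ge c/L$, which is (4.4).

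Assumption 2 gives $M_n(-2X)\le Ce^{CX}(M_n(0)+1)$. By (2.2) and $z_n\le C\sqrt n$, we have $M_n(0)\ge f(0)\,\mathbb P(G_n\le0)\ge ce^{-Cn}$. Taking $X=\sqrt n$ in (4.4) and using $\sigma_n\ge\sigma_1>0$, we get $|u_n|\ge c/\sqrt n$.

Now let (4.2) hold at $n+1$, and put $Y=u_{n+1}\cdot R/|u_{n+1}|$. Then $\mathbb E[Y M_n(|u_{n+1}|Y)]=0$. Since $M_n$ is non-increasing,

$$\mathbb E\big[|Y|\,M_n(|u_{n+1}|Y)\big]=2\,\mathbb E\big[Y^+M_n(|u_{n+1}|Y)\big]\le CM_n(0).$$

This gives the first bound in (4.5). By (2.2), $\mathbb P(Y\le-t)\ge ce^{-Ct^2}$, which gives the second. Together they imply $M_{n+1}(0)\le CM_n(0)$. Finally, $M_{n+1}(0)\ge\mathbb P(Y\le0)M_n(0)\ge cM_n(0)$. ∎

**Proof of Lemma 5.2.** (a) The number $-(\log N_n)'(x)$ is the average of $(\log p_n)'(y-x)$ under the weight $f(y)p_n(y-x)$ on $y\le\sigma_n$. Let $W$ be the value of this weight at $y=-\sigma_n$. By (5.2) and the second part of (5.3), the weight is at least $cW$ on $[-\sigma_n,-\sigma_n/2]$. At $y=-t\sigma_n$ with $t\ge1$, it is at most $Ct^\beta e^{-t}W$. So the average of $|y|$ is $O(\sigma_n)$, and the first part of (5.3) gives the claim.

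(b) Fix $x$ and put $X=\sigma_nx+G_n$, so that $A_n(\sigma_nx)=\mathbb E[f(X);X>\sigma_n]$. We have $X/m_n\to1$ in probability. By (5.1), $f(X)/f(m_n)$ tends to one in probability and is bounded on $\{X>m_n/2\}$. By (2.2) and (5.2), the event $\{\sigma_n<X\le m_n/2\}$ contributes at most

$$Cz_n^\beta e^{|x|-z_n/2}f(m_n)=o(f(m_n)).$$

So $A_n(\sigma_nx)/f(m_n)\to1$. As in (4.1), the functions $e^{x^2/2}A_n(\sigma_nx)/f(m_n)$ are convex. Their pointwise limit is smooth, so they converge in $C^1_{\rm loc}$. ∎
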